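\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\Ndet}{N_{\mathrm{det}}}
\newcommand{\Nrand}{N_{\mathrm{rand}}}

\begin{document}

\begin{center}
\textbf{\large Round complexity of the search for Walrasian equilibrium in the one-product resource allocation problem when firms set the prices and observe only their own orders}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the mechanism of Vorontsova, Gasnikov, Ivanova and Nurminsky in which $n\ge2$ firms with private, increasing, strongly convex costs quote prices for one product. A Center orders only from the cheapest firms and resolves ties arbitrarily, and each firm observes only its own order. For relative accuracy $\delta$, their bound on the number of rounds is proportional to $\delta^{-2}$. Assuming that the firms follow prescribed rules and know their indices, $n$, the demand and an upper bound for the price, we prove that: 1) a simple marginal-cost rule needs at most $\lceil n\ln(1/\delta)\rceil$ rounds; 2) for $\delta$ below an absolute constant, the best deterministic protocol needs $\Theta\bigl(n+n\ln(1/\delta)/\ln\ln(n+2)\bigr)$ rounds in the worst case; 3) for the same $\delta$, the best randomized protocol needs $\Theta\bigl(n+n\ln(1/\delta)/\ln n\bigr)$ rounds. The optimal protocols use prices as signals. The upper bounds require no smoothness and do not depend on the strong convexity constant. The lower bounds hold already for costs with condition number at most $3$.
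\end{abstract}

\textbf{Keywords} Walrasian equilibrium, decentralized pricing, resource allocation, round complexity, lower bounds

\textbf{Mathematics Subject Classification} 90C25, 91B32, 68Q11

\section*{Introduction}

A Center needs $C$ tons of a product made by $n$ independently owned firms. In every round each firm names a price, and the Center places its order with the cheapest firms. Vorontsova, Gasnikov, Ivanova and Nurminsky \cite[Theorem 3]{VGIN} showed that the projected subgradient method brings this market to an $\varepsilon$-optimal production plan in $9n(Mp_{max})^2/\varepsilon^2$ rounds, however the Center resolves ties. Here $p_{max}$ bounds the equilibrium price and $M\ge C$ bounds the dual subgradients. In terms of the relative accuracy $\delta=\varepsilon/(Cp_{max})$, this estimate is at least $9n/\delta^2$. We keep the market, the assumptions on costs and the accuracy criterion, and prove that for all $n\ge2$ and all $\delta$ below an absolute constant the optimal numbers of rounds are
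\[
\Theta\Bigl(n+\frac{n\ln(1/\delta)}{\ln\ln(n+2)}\Bigr)\ \ \text{without randomization},\qquad
\Theta\Bigl(n+\frac{n\ln(1/\delta)}{\ln n}\Bigr)\ \ \text{with randomization}.
\]

Section 1 states the problem and specifies what a firm is allowed to know. Related dual subgradient mechanisms, with error $O(1/\sqrt N)$ after $N$ rounds, are due to Nesterov and Shikhman \cite{NS}. The strongest improvement of \cite[Theorem 3]{VGIN} known to us is that of Ivanova, Dvurechensky, Gasnikov and Kamzolov \cite{IDGK}. Their error is $O(1/N^2)$, with a constant inversely proportional to the strong convexity constant, and their Center solves an auxiliary equation and announces a purchase price in each round. If the Center may dictate a common price, bisection converges geometrically \cite[Theorem 2]{VGIN}; see also \cite{FO}. In the present paper the Center announces no price.

Section 2 gives a geometrically convergent rule in which every firm quotes its marginal cost and total output equals $C$ in every round. It is a decentralized form of Hochbaum's greedy scaling method \cite{H94}. For centralized computation, a complexity linear in $n$ and logarithmic in the accuracy is known \cite{H94,H95}. Shrinking neighborhoods of the iterate are also used in linearly convergent conditional gradient methods for smooth strongly convex functions \cite{GH,WQZ}.

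Section 3 shows that the order $n\ln(1/\delta)$ is not optimal for this market. The moment at which a firm receives an order carries information, and the firms can use it to save a factor $\ln\ln n$, or $\ln n$ with randomization. Transmitting information by timing is an idea familiar from queues \cite{AV}. The benefit of randomness in the distributed estimation of quantiles is also known \cite{HWYL}.

Section 4 proves that neither factor can be increased and ends with the main result, Theorem~\ref{th_main}. The deterministic lower bound adapts the round elimination idea from communication complexity \cite{MNSW}.

The scope of these results is limited in three ways. 1) As in \cite{VGIN}, the firms follow the prescribed rules, and incentives are not studied. 2) The protocols of Section 3 guarantee the quality of the final plan only, and their bounds beat that of Section 2 only for very large $n$. Their purpose is to determine the complexity of the mechanism. 3) The lower bounds concern protocols that work under every resolution of ties. They do not cover a Center that announces prices or deliberately encodes messages in the way it splits its order.

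\section{The resource allocation problem and the information available to the firms}

Let $n\ge2$ and $C>0$. The cost functions $f_k\colon[0,\infty)\to\mathbb R$ are increasing and strongly convex. The problem is
\begin{equation}\label{eq_main}
f(x)=\sum_{k=1}^nf_k(x_k)\to\min_{x\ge0,\ \sum_kx_k\ge C}.
\end{equation}
Inequalities between vectors are componentwise. At the price $p$, firm $k$ supplies
\[
x_k(p)=\argmax_{x\ge0}\{px-f_k(x)\}.
\]
This function is continuous and nondecreasing, and it vanishes for $p\le0$. If $f_k'$ denotes the right derivative, then $x_k(f_k'(x))=x$ for all $x\ge0$. By convexity, for every real $p$,
\begin{equation}\label{eq_unimodal}
f_k(x)-px\ \text{ decreases on }[0,x_k(p)]\text{ and increases on }[x_k(p),\infty).
\end{equation}
By \cite[Theorem 1 and Lemma 1]{VGIN}, the solution $x^*$ of \eqref{eq_main} is supported by an equilibrium price $p^*$:
\[
x_k^*=x_k(p^*),\qquad\sum_kx_k^*=C,\qquad 0\le p^*\le p_{max}:=\frac1C\sum_k\bigl\{f_k(2C/n)-f_k(0)\bigr\}.
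\]

In round $t$ each firm quotes a price $p_k^t\ge0$ and offers the volume $x_k(p_k^t)$. The Center chooses shares $\lambda_k^t$ such that
\begin{equation}\label{eq_center}
\lambda_k^t\ge0,\qquad\sum_k\lambda_k^t=1,\qquad\lambda_k^t>0\ \Rightarrow\ p_k^t=\min_jp_j^t,
\end{equation}
and firm $k$ learns only its own order $C\lambda_k^t$. We say that firm $k$ \emph{wins} the round if $\lambda_k^t>0$. Subject to \eqref{eq_center}, the shares may depend in any way on the costs, the current quotes and the past.

All firms know $n$, $C$, the accuracy $\varepsilon>0$ and a number $P\ge p_{max}$. From now on
\[
\delta=\frac{\varepsilon}{CP},\qquad 0<\delta\le1 .
\]
A \emph{deterministic protocol} assigns to each index $k$ a rule that computes the next price from these public data, the function $f_k$ and the past orders of firm $k$. After $N$ rounds the rule names a final volume $\hat x_k\ge0$. As in \cite[Theorem 3]{VGIN}, we require
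\begin{equation}\label{eq_goal}
f(\hat x)-f(x^*)\le\varepsilon,\qquad C-\sum_k\hat x_k\le\frac{\varepsilon}{p_{max}}.
\end{equation}
The method of \cite{VGIN}, with its step $h$ fixed in advance, is such a protocol. It sets $p_k^{t+1}=[p_k^t-h(x_k(p_k^t)-C\lambda_k^t)]_+$ and takes the average output of firm $k$ as $\hat x_k$.

Let $\Ndet(n,\delta)$ be the least $N$ for which some deterministic protocol achieves \eqref{eq_goal} for all costs with $p_{max}\le P$ and for every behavior of the Center. Define $\Nrand(n,\delta)$ in the same way for rules that may toss coins, with \eqref{eq_goal} required to hold with probability at least $2/3$ in each case. Our upper bound uses private coins, and our lower bound allows shared coins. A change in the units of volume and money shows that both quantities depend on $C$, $P$ and $\varepsilon$ only through $\delta$.

\section{The resource allocation problem when firms quote marginal costs}

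\subsection{Strategy of the firms}

The firms start from equal volumes. A firm expands if its share of the order exceeds $1/n$ and contracts if its share is smaller. The size of the correction decreases geometrically.

\begin{algorithm}[h]
\caption{Marginal-cost rule for firm $k$}\label{alg_simple}
\begin{algorithmic}[1]
\State $x_k^0:=C/n$; \quad $h_t:=\frac Cn\left(1-\frac1n\right)^t$ for $t\ge0$
\For{$t=0,\dots,N-1$}
\State quote $p_k^t:=f_k'(x_k^t)$ and observe the order $C\lambda_k^t$
\State $x_k^{t+1}:=x_k^t+h_t\left(\lambda_k^t-\frac1n\right)$
\EndFor
\State \Return $\hat x_k:=x_k^N-h_N$
\end{algorithmic}
\end{algorithm}

\subsection{Estimate of the convergence rate}

Put $z_k^t=x_k^t-h_t$. Then $z^0=0$ and $z_k^{t+1}=z_k^t+h_t\lambda_k^t$. Hence $x_k^t\ge h_t>0$, and the algorithm is well defined. Summing the update over $k$ gives $\sum_kx_k^t=C$ for all $t$.

\begin{Lem}\label{lem_below}
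For all $t$ we have $z^t\le x^*$.
\end{Lem}

\begin{proof}
Suppose that a winner $k$ of round $t$ has $x_k^t>x_k^*$. Then $p_k^t>p^*$. Since this price is the lowest, $x_j^t=x_j(p_j^t)\ge x_j^*$ for every $j$. Thus $\sum_jx_j^t>C$, which is false. So every winner satisfies $z_k^{t+1}\le z_k^t+h_t=x_k^t\le x_k^*$. For the other firms $z_k^{t+1}=z_k^t$, and the claim follows by induction.
\end{proof}

The costs are increasing, so $f(z^t)\le f(x^*)$. Also $C-\sum_kz_k^t=nh_t\le Ce^{-t/n}$, which is at most $\delta C\le\varepsilon/p_{max}$ once $t\ge n\ln(1/\delta)$. Finally, $x^t$ and $x^*$ have equal sums and $x_k^t-x_k^*\le h_t$, whence
\[
\|x^t-x^*\|_1=2\sum_k[x_k^t-x_k^*]_+\le2nh_t .
\]
We have proved the following.

\begin{Theo}\label{th_simple}
For increasing strongly convex costs and any shares satisfying \eqref{eq_center}, Algorithm~\ref{alg_simple} gives in every round
\[
\sum_kx_k(p_k^t)=C,\qquad\sum_k|x_k(p_k^t)-x_k^*|\le2C\Bigl(1-\frac1n\Bigr)^t .
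\]
With $N=\lceil n\ln(1/\delta)\rceil$ its final plan satisfies \eqref{eq_goal}.
\end{Theo}

In particular, the actual outputs converge geometrically, with no averaging. To compute its prices, a firm needs only $n$ and $C$ besides its own costs and orders.

\section{The resource allocation problem when prices also serve as signals}

\subsection{Localization of volumes and exchange of information}

Each procedure below lasts a publicly known number of rounds, so the firms can run them one after another. The first turns an approximation in the norm $\|\cdot\|_1$ into individual bounds.

\begin{Lem}\label{lem_box}
Let $B,\rho>0$ be public. Let firm $k$ know a real number $z_k$ and a continuous nondecreasing function $g_k$ on $[0,B]$. Suppose that $y_k=g_k(q^*)$ for some unknown $q^*\in[0,B]$, and that $\|z-y\|_1\le\rho$. Then in $n$ rounds each firm can find a number $u_k\ge y_k$, and in $n$ further rounds a number $l_k\le y_k$, such that
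\[
\sum_ku_k=\sum_kz_k+2\rho,\qquad\sum_kl_k=\sum_kz_k-2\rho .
\]
\end{Lem}

\begin{proof}
Let $h=\rho/n$ and start from $v_k=z_k$. In each round firm $k$ quotes the least $q\in[0,B]$ with $g_k(q)\ge v_k+h$, or $2B$ if there is none. It then adds $h\lambda_k$ to $v_k$. After $n$ rounds it sets $u_k=v_k+h$. These numbers have the stated sum.

Suppose that $u_j<y_j$ for some $j$. Then $v_j+h<y_j$ throughout, so firm $j$ always quotes at most $q^*$. Every winner $k$ therefore quotes at most $q^*$, and so has $v_k+h\le y_k$. Hence each round lowers $\sum_k[y_k-v_k]_+$ by exactly $h$. This sum is initially at most $\rho=nh$, so at the end it is zero. That contradicts $v_j<y_j$.

To find $-l_k$, apply the same procedure to the functions $-g_k(B-q)$, the point $B-q^*$ and the numbers $-z_k$.
\end{proof}

The next lemma lets firm $1$ exchange information with all the others through the order in which they win.

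\begin{Lem}\label{lem_talk}
Let $V$ and $H$ be public positive integers.

(a) Firm $1$ can make a number $i\in\{1,\dots,V\}$ known to all firms in $V+n$ rounds.

(b) Let $e_1,\dots,e_V$ be a public list of vectors. Suppose that each firm has written a private vector as a sum of members of the list, with repetitions allowed, and that all firms together use at most $H$ summands. Then firm $1$ can learn the sum of the private vectors in $V+H$ rounds.
\end{Lem}

\begin{proof}
(a) Firm $1$ quotes $0$ in the first $i$ rounds and $n+1$ afterwards. Firm $k\ge2$ quotes $k$ until it wins and $n+1$ afterwards. Its first win comes in round $i+k-1$, which tells it $i$.

(b) Each firm keeps a queue of numbers. Firm $1$ has $1,2,\dots,V$. Firm $k\ge2$ has one copy of $i-k/(n+1)$ for each of its summands $e_i$. A firm quotes the smallest number in its queue and deletes one copy of it on winning. If its queue is empty, it quotes $V+1$.

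Different firms hold different numbers. So the numbers are deleted one per round, in nondecreasing order, and all are gone after $V+H$ rounds. The number of rounds that firm $1$ loses while quoting $i$ equals the number of summands $e_i$ held by the other firms. Firm $1$ thus knows their sum and adds its own vector.
\end{proof}

\subsection{Smoothing of the supply functions}

The following step removes the strong convexity constant from the estimates. Apply the first half of Lemma~\ref{lem_box} to the supply functions, with $B=P$, $q^*=p^*$, $z=0$ and $\rho=C$. In $n$ rounds this gives numbers $\bar u_k\ge x_k^*$ with $\sum_k\bar u_k=2C$. Put
\[
w=\frac{\delta P}2,\qquad g_k(q)=\frac1w\int_{q-w}^q\min\{x_k(s),\bar u_k\}\,ds,\qquad G(q)=\sum_kg_k(q),\qquad 0\le q\le2P .
\]
The functions $g_k$ are continuous and nondecreasing, and $G$ is Lipschitz with constant $2C/w$. We have $G(0)=0$, and $G(2P)\ge C$ because $2P-w\ge p^*$. Fix $q^*\in[0,2P]$ with $G(q^*)=C$, and let $y_k=g_k(q^*)$.

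\begin{Lem}\label{lem_smooth}
If $y_k\le\hat x_k\le g_k(2P)$ for all $k$ and $\sum_k(\hat x_k-y_k)\le\delta C/4$, then
\begin{equation}\label{eq_strong}
\sum_k\hat x_k\ge C,\qquad f(\hat x)-f(x^*)\le\varepsilon .
\end{equation}
\end{Lem}

\begin{proof}
The first inequality holds because $\sum_ky_k=C$. For the second, note that
\[
\min\{x_k(q^*-w),\bar u_k\}\le y_k\le x_k(q^*).
\]
If $y_k\ge x_k^*$, then \eqref{eq_unimodal} with $p=q^*$ gives $f_k(y_k)-f_k(x_k^*)\le q^*(y_k-x_k^*)$. If $y_k<x_k^*$, then $y_k<\bar u_k$, so $y_k\ge x_k(q^*-w)$. Now \eqref{eq_unimodal} with $p=q^*-w$ gives
\[
f_k(y_k)-f_k(x_k^*)\le(q^*-w)(y_k-x_k^*)\le q^*(y_k-x_k^*)+wx_k^* .
\]
Summing over $k$, we get $f(y)-f(x^*)\le wC=\varepsilon/2$. Finally $y_k\le\hat x_k\le x_k(2P)$, so \eqref{eq_unimodal} with $p=2P$ gives $f(\hat x)-f(y)\le2P\cdot\delta C/4=\varepsilon/2$.
\end{proof}

\subsection{Strategy of the firms}

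The firms approximate $y$ in phases. Between phases firm $k$ holds a number $z_k$, while a number $\rho>0$ and an interval $[a,b]\subseteq[0,2P]$ are public. They maintain the conditions
\begin{equation}\label{eq_inv}
\|z-y\|_1\le\rho,\qquad q^*\in[a,b],\qquad\text{firm $1$ knows }\sum_kz_k .
\end{equation}
Initially $z=0$, $\rho=C$ and $[a,b]=[0,2P]$. Let
\[
m=\lfloor\log_4n\rfloor\ \text{ in the deterministic protocol},\qquad m=\lfloor n^{1/3}\rfloor\ \text{ in the randomized one}.
\]
We assume $m\ge16$; for smaller $n$ the firms use Algorithm~\ref{alg_simple}. At the start of a phase put $\eta=\rho/m$ and $q_i=a+i(b-a)/m$ for $i=0,\dots,m$. A phase has four steps.

\medskip
\textbf{1. Localization.} By Lemma~\ref{lem_box} the firms find $l\le y\le u$ with $\sum_k(u_k-l_k)=4\rho$, and firm $1$ knows $\sum_kl_k$. Define
\[
s_k(q)=\min\{u_k,\max\{l_k,g_k(q)\}\},\qquad S(q)=\sum_ks_k(q).
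\]
The functions $s_k$ are nondecreasing and $s_k(q^*)=y_k$. Therefore
\begin{equation}\label{eq_S}
S(q_0)\le S(q^*)=C\le S(q_m),\qquad\sum_k|s_k(q)-y_k|=|S(q)-C| .
\end{equation}
We also use the rounded values
\[
\alpha_{ki}=\Bigl\lfloor\frac n\eta\bigl(s_k(q_i)-l_k\bigr)\Bigr\rfloor,\qquad\hat S_i=\sum_k\Bigl(l_k+\frac\eta n\alpha_{ki}\Bigr).
\]
Since $\sum_k\alpha_{ki}\le4n\rho/\eta=4nm$, they satisfy
\begin{equation}\label{eq_round}
S(q_i)-\eta\le\hat S_i\le S(q_i),\qquad\sum_k\lceil\alpha_{ki}/m\rceil\le5n .
\end{equation}

\textbf{2. Search.} Firm $1$ obtains estimates $\tilde S_1,\dots,\tilde S_m$ of $S(q_1),\dots,S(q_m)$.

In the deterministic protocol $\tilde S_i=\hat S_i$. The vector $(\alpha_{k1},\dots,\alpha_{km})$ is the sum of the vectors
\[
\bigl(\min\{m,[\alpha_{ki}-\nu m]_+\}\bigr)_{i=1}^m,\qquad\nu=0,\dots,\lceil\alpha_{km}/m\rceil-1 .
\]
Each of them is a nondecreasing sequence of length $m$ with entries in $\{0,\dots,m\}$. There are $\binom{2m}m\le4^m\le n$ such sequences. By \eqref{eq_round}, Lemma~\ref{lem_talk}(b) applies with $V\le n$ and $H=5n$.

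In the randomized protocol each firm draws a fresh independent $\xi_k$, uniform on $[0,1)$, and we put
\[
\tilde\alpha_{ki}=\Bigl\lfloor\frac n\rho\bigl(s_k(q_i)-l_k\bigr)+\xi_k\Bigr\rfloor,\qquad\tilde S_i=\sum_k\Bigl(l_k+\frac\rho n\tilde\alpha_{ki}\Bigr).
\]
The nondecreasing vector $(\tilde\alpha_{k1},\dots,\tilde\alpha_{km})$ is a sum of $\tilde\alpha_{km}$ nonzero vectors of the form $(0,\dots,0,1,\dots,1)$, and $\sum_k\tilde\alpha_{km}\le5n$. So Lemma~\ref{lem_talk}(b) applies with $V=m$ and $H=5n$.

In both protocols firm $1$ takes the least $j\in\{1,\dots,m-1\}$ with $\tilde S_j\ge C$, or $j=m$ if there is none. It announces $j$ by Lemma~\ref{lem_talk}(a).

\medskip
\textbf{3. Check.} Firm $1$ learns $\hat S_{j-1}$ and $\hat S_j$ by two applications of Lemma~\ref{lem_talk}(b). The list consists of the numbers $1,\dots,m$, and $H=5n$ suffices by \eqref{eq_round}.

\medskip
\textbf{4. Update.} Firm $1$ announces the first of the following cases that applies. Case (i) includes the choice of $i$, so there are four possible messages.
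\begin{itemize}
\item[(i)] If $|\hat S_i-C|\le2\eta$ for some $i\in\{j-1,j\}$, the firms set $z_k:=l_k+\frac\eta n\alpha_{ki}$ and $\rho:=4\eta$.
\item[(ii)] If $\hat S_{j-1}<C<\hat S_j$, they set $[a,b]:=[q_{j-1},q_j]$.
\item[(iii)] Otherwise nothing changes.
\end{itemize}

After the last phase the firms apply the first half of Lemma~\ref{lem_box} once more and name the volumes $\hat x_k=\min\{u_k,g_k(b)\}$.

\subsection{Estimate of the convergence rate}

Call a phase \emph{successful} if it ends in case (i) or (ii). Such a phase multiplies $\Phi=\rho(b-a)$ by at most $4/m$.

\begin{Lem}\label{lem_phase}
A phase takes at most $21n$ rounds and preserves \eqref{eq_inv}. In the deterministic protocol it is always successful. In the randomized protocol it is successful with probability at least $3/4$, conditionally on the past.
\end{Lem}

\begin{proof}
Since $n\ge m^3$ and $m\ge16$, the number of rounds is at most
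\[
2n+6n+(m+n)+2(m+5n)+(4+n)=20n+3m+4\le21n .
\]

In case (i), firm $1$ knows the new sum $\sum_kz_k=\hat S_i$. By \eqref{eq_S} and \eqref{eq_round},
\[
\|z-y\|_1\le\sum_k|z_k-s_k(q_i)|+|S(q_i)-C|\le\eta+3\eta .
\]
In case (ii), case (i) has failed, so $\hat S_{j-1}<C-2\eta$. Then \eqref{eq_round} gives $S(q_{j-1})<C<S(q_j)$, and hence $q_{j-1}<q^*<q_j$. Thus \eqref{eq_inv} is preserved.

Now suppose that
\begin{equation}\label{eq_accurate}
|\tilde S_i-S(q_i)|\le\eta,\qquad i=1,\dots,m .
\end{equation}
The choice of $j$, together with \eqref{eq_S} when $j=1$ or $j=m$, gives $S(q_{j-1})\le C+\eta$ and $S(q_j)\ge C-\eta$. So $\hat S_{j-1}\le C+\eta$ and $\hat S_j\ge C-2\eta$. If case (i) fails, these inequalities force $\hat S_{j-1}<C-2\eta$ and $\hat S_j>C+2\eta$, which is case (ii). Therefore \eqref{eq_accurate} implies success.

In the deterministic protocol \eqref{eq_accurate} follows from \eqref{eq_round}. In the randomized one, condition on everything up to the end of step 1. For a real $v$, the variable $\lfloor v+\xi_k\rfloor$ has mean $v$ and variance at most $1/4$. Hence $\tilde S_i$ has mean $S(q_i)$ and variance at most $\rho^2/(4n)$. By Chebyshev's inequality and a union bound, \eqref{eq_accurate} fails with probability at most $m^3/(4n)\le1/4$.
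\end{proof}

The final volumes satisfy $y_k\le\hat x_k\le g_k(2P)$. Their excess $E=\sum_k(\hat x_k-y_k)$ has two bounds:
\[
E\le\sum_k(u_k-y_k)\le3\rho,\qquad E\le G(b)-G(q^*)\le\frac{4C}{\delta P}(b-a).
\]
Multiplying them gives $E^2\le12C\Phi/(\delta P)$. So Lemma~\ref{lem_smooth} applies as soon as $\Phi\le\delta^3CP/192$. Initially $\Phi=2CP$, and it is enough to have
\[
R=\left\lceil\frac{\ln(384/\delta^3)}{\ln(m/4)}\right\rceil
\]
successful phases. The deterministic protocol runs $R$ phases. The randomized protocol runs $4R$ phases, of which at most $R$ are unsuccessful in expectation. By Markov's inequality, more than $3R$ are unsuccessful with probability at most $1/3$. The smoothing and the final step add $2n$ rounds.

For $m\ge16$ we have $\ln(m/4)\ge\frac12\ln m$. If $m<16$, then $n$ is bounded by an absolute constant and we use Theorem~\ref{th_simple}. This proves the next theorem.

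\begin{Theo}\label{th_upper}
Let the costs be increasing and strongly convex with $p_{max}\le P$, and let the Center act in any way allowed by \eqref{eq_center}. If $m\ge16$, the deterministic protocol achieves \eqref{eq_strong} within $n(2+21R)$ rounds, and the randomized protocol achieves it within $n(2+84R)$ rounds with probability at least $2/3$. Each protocol has its own values of $m$ and $R$. For all $n\ge2$ and $0<\delta\le1$, with absolute implied constants,
\[
\Ndet(n,\delta)=O\Bigl(n+\frac{n\ln(1/\delta)}{\ln\ln(n+2)}\Bigr),\qquad
\Nrand(n,\delta)=O\Bigl(n+\frac{n\ln(1/\delta)}{\ln n}\Bigr).
\]
\end{Theo}

\section{Lower bounds on the number of rounds}

In this section the Center gives its whole order to the cheapest firm with the smallest index. We assume $\delta\le10^{-12}$, so that $\delta^{-1/4}\ge1000$; this threshold has not been optimized. We choose units in which $C=n$ and $P=4$. Then $\varepsilon=4n\delta$.

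We describe instances by their supply functions. Each $x_k(\cdot)$ will be continuous and piecewise linear on $[0,\infty)$, with $x_k(0)=0$ and slopes in $[1/2,3/2]$. It is the supply function of the cost $f_k(x)=\int_0^xx_k^{-1}(s)\,ds$. This cost is increasing and $\frac23$-strongly convex, and its derivative is $2$-Lipschitz. Also $f_k(2)\le4$, so $p_{max}\le P$. By strong convexity,
\[
f(\hat x)-f(x^*)\ge p^*\Bigl(\sum_k\hat x_k-C\Bigr)+\frac13\|\hat x-x^*\|_2^2 .
\]
Since $0\le p^*\le p_{max}$, condition \eqref{eq_goal} implies
\begin{equation}\label{eq_dist}
\|\hat x-x^*\|_2^2\le6\varepsilon=24n\delta .
\end{equation}

\subsection{Randomized protocols}

Let $K=\{1,\dots,\lceil n/2\rceil\}$, so that $n/2\le|K|\le2n/3$. Give the firms in $K$ the supply $p$ and the other firms the supply $\theta p$, where $\theta\in[1/2,1]$. For $k\in K$,
\[
x_k^*=p^*=\frac n{|K|+(n-|K|)\theta},
\]
and this takes every value in $[1,6/5]$ as $\theta$ varies. We can therefore choose $D>1/(140\sqrt\delta)$ instances whose equilibrium prices are at least $28\sqrt\delta$ apart.

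Consider a randomized protocol with $N$ rounds and success probability at least $2/3$. By averaging, we can fix its coins so that it solves at least $2D/3$ of these instances. Put $s=\lfloor8N/n\rfloor$. Call a firm $k\in K$ \emph{good} for an instance if it wins at most $s$ times and $|\hat x_k-p^*|<14\sqrt\delta$. At most $n/8$ firms violate the first condition, because there are $N$ wins in total. On a solved instance, at most $24n/196<n/8$ firms in $K$ violate the second, by \eqref{eq_dist}. So each solved instance has at least $n/4$ good firms.

A firm in $K$ has the same cost in all instances. Its final volume is thus determined by the set of rounds it wins. One volume can be closer than $14\sqrt\delta$ to at most one of the $D$ prices. Hence a firm is good for at most $W=\sum_{i\le s}\binom Ni$ instances. Counting pairs of an instance and a good firm gives $\frac{2D}3\cdot\frac n4\le\frac{2n}3W$, so
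\[
W\ge\frac D4>\frac1{560\sqrt\delta}>\delta^{-1/4}.
\]
In particular $W>1$, which forces $s\ge1$. On the other hand,
\[
Wn^{-s}\le\sum_{i=0}^N\binom Nin^{-i}\le e^{N/n},
\]
so $\ln W\le\frac Nn(8\ln n+1)\le10\frac Nn\ln n$. We conclude that
\begin{equation}\label{eq_lowrand}
\Ndet(n,\delta)\ge\Nrand(n,\delta)\ge\max\Bigl\{\frac n8,\ \frac{n\ln(1/\delta)}{40\ln n}\Bigr\}.
\end{equation}

\subsection{Deterministic protocols}

We first show that the outcome of a round can be made to reveal little about the losers.

\begin{Lem}\label{lem_round}
Suppose that the price of each firm $k$ is a function on a finite nonempty set $A_k$. Then there are an index $k$ and subsets $A_j'\subseteq A_j$ such that firm $k$ wins everywhere on $A_1'\times\dots\times A_n'$ and
\[
|A_k'|\ge\frac{|A_k|}{2n},\qquad|A_j'|\ge\Bigl(1-\frac1{2n}\Bigr)|A_j|\quad(j\ne k).
\]
\end{Lem}

\begin{proof}
List the disjoint union of the sets $A_j$ by increasing price, and for equal prices by increasing $j$. Take the shortest initial segment that contains at least $|A_k|/(2n)$ elements of some $A_k$. Let $A_k'$ consist of these elements. For $j\ne k$, let $A_j'$ be the part of $A_j$ outside the segment. The bound on $|A_j'|$ follows from minimality. Every element of $A_k'$ precedes every element of $A_j'$, so firm $k$ wins.
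\end{proof}

\textbf{The instances.} Let $n\ge2^{14}$ and put
\[
m=\lceil\log_2n\rceil+35,\qquad T=\lfloor n/8\rfloor,\qquad L=1+\Bigl\lfloor\frac{\ln(1/\delta)}{4\ln(32m)}\Bigr\rfloor .
\]
Note that $256m\le n$. We build a tree of intervals with levels $1,\dots,L$ and root $[1/2,3/2]$. Let an interval $I$ have midpoint $c_I$ and length $\ell_I$. If its level is less than $L$, its children are the $m$ equal parts of $[c_I-\ell_I/64,\ c_I+\ell_I/64]$. Intervals of level $i$ thus have length $(32m)^{1-i}$.

Let $\beta_I$ be the continuous function that vanishes outside $I$, equals $\ell_I/8$ on the middle half of $I$, and is linear on each outer quarter. A \emph{type} assigns a sign $\sigma_I=\pm1$ to every interval of the tree. It defines the supply function
\[
p\mapsto p+\sum_I\sigma_I\beta_I(p).
\]
The nonzero slopes of $\beta_I$ are $\pm1/2$. All descendants of $I$ lie where $\beta_I$ is constant, and intervals of the same level have disjoint interiors. So away from the break points at most one $\beta_I$ has nonzero slope, and the supply has slopes in $[1/2,3/2]$. An instance is a choice of a type for each firm.

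Let $\Omega_I$ be the set of sign assignments on $I$ and its descendants. The \emph{restriction of a type to $I$} is the corresponding element of $\Omega_I$.

\medskip
\textbf{The invariant.} Suppose that a deterministic protocol solves all these instances in at most $LT$ rounds. By adding idle rounds we may assume that it uses exactly $LT$. Divide them into $L$ stages of $T$ rounds. At the start of stage $i$ we shall have an interval $I$ of level $i$ and nonempty sets of types $A_1,\dots,A_n$ with three properties.
\begin{itemize}
\item[(a)] All instances in $A_1\times\dots\times A_n$ have produced the same sequence of winners so far.
\item[(b)] The members of each $A_k$ have distinct restrictions to $I$. The numbers $d_k=\log_2(|\Omega_I|/|A_k|)\ge0$ satisfy $\sum_kd_k\le n/8$.
\item[(c)] On each proper ancestor $J$ of $I$, all members of $A_k$ have the same sign $\sigma_{kJ}$. The number
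\[
r=1-\frac1n\sum_k\sum_{J\supsetneq I}\sigma_{kJ}\frac{\ell_J}8
\]
satisfies $|r-c_I|\le\ell_I/64$.
\end{itemize}
For $i=1$ take the root and let each $A_k$ consist of all types. Then $d_k=0$ and $r=c_I=1$.

\medskip
\textbf{One stage.} By (a), the next price of firm $k$ is a function of its type in $A_k$. Apply Lemma~\ref{lem_round} in each of the $T$ rounds, each time replacing the sets by the subsets obtained. This preserves (a) and (c). Since $(1-\frac1{2n})^{n-1}\ge\frac12$, a round adds at most $\log_2(2n)+1$ to $\sum_kd_k$. So at the end of the stage
\begin{equation}\label{eq_def}
\sum_kd_k\le\frac n8(\log_2n+3).
\end{equation}

Call firm $k$ \emph{free} if it had $d_k\le1/2$ at the start of the stage and won no round of the stage. At most $n/4+n/8$ firms are not free. For a free firm, at the end of the stage,
\[
|A_k|\ge2^{-1/2}\Bigl(1-\frac T{2n}\Bigr)|\Omega_I|\ge2^{-1/2}\cdot\frac{15}{16}|\Omega_I|>\frac58|\Omega_I| .
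\]
Let $A_k^\sigma$ be the set of members of $A_k$ with sign $\sigma$ on $I$. Each of the two sets has at most $|\Omega_I|/2$ members. For a free firm, each therefore has more than $|\Omega_I|/8$, and we call both signs \emph{admissible}. For every other firm, we fix one sign with $|A_k^\sigma|\ge|A_k|/2$ and call only this sign admissible.

\medskip
\textbf{Passing to the next level.} Let $i<L$. We first choose a child of $I$ about which little has been revealed, and then move $r$ into it.

For a child $J$ and a sign $\sigma$ admissible for firm $k$, let $B_{k\sigma J}\subseteq\Omega_J$ be the set of restrictions to $J$ of the members of $A_k^\sigma$. Put $d_{k\sigma J}=\log_2(|\Omega_J|/|B_{k\sigma J}|)\ge0$. A member of $A_k^\sigma$ is determined by its restrictions to the $m$ children, and $\prod_J|\Omega_J|=|\Omega_I|/2$. Hence
\[
\sum_Jd_{k\sigma J}\le\log_2\frac{|\Omega_I|}{2|A_k^\sigma|}.
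\]
The right side is at most $2$ for a free firm and at most $d_k$ for any other firm. By \eqref{eq_def}, the sum over all children and all admissible pairs $(k,\sigma)$ is at most
\[
4n+\frac n8(\log_2n+3)\le\frac{mn}8 .
\]
So some child $J$ satisfies
\begin{equation}\label{eq_child}
\sum_{(k,\sigma)\ \text{admissible}}d_{k\sigma J}\le\frac n8 .
\end{equation}

We now choose an admissible sign $\sigma_k$ for each firm, and write $\bar\sigma=\frac1n\sum_k\sigma_k$. At least $5n/8$ firms are free. Switching their signs from $-1$ to $+1$ one at a time moves $\bar\sigma$ from at most $-1/4$ to at least $1/4$ in steps of $2/n$. By (c), $|r-c_J|\le\ell_I/32$, so $8(r-c_J)/\ell_I\in[-1/4,1/4]$. Choose the signs so that $\bar\sigma$ is within $1/n$ of this number. Then $r'=r-\bar\sigma\ell_I/8$ satisfies
\[
|r'-c_J|\le\frac{\ell_I}{8n}\le\frac{\ell_I}{2048m}=\frac{\ell_J}{64}.
\]
Replace $A_k$ by a subset of $A_k^{\sigma_k}$ that contains exactly one type for each restriction in $B_{k\sigma_kJ}$. For the interval $J$, property (a) still holds, (b) follows from \eqref{eq_child}, and (c) holds with $r'$ in place of $r$.

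\medskip
\textbf{The last stage.} After stage $L$ the interval $I$ is a leaf. Choose a set $F$ of $\lfloor n/2\rfloor$ free firms. Take two instances in $A_1\times\dots\times A_n$ that give the same types to the firms outside $F$. Let all firms in $F$ have sign $+1$ on $I$ in the first instance and sign $-1$ in the second.

In either instance, let $\bar\sigma$ be the mean of the signs on $I$. On the middle half of $I$ every supply function has slope $1$, and
\[
\frac1n\sum_kx_k(p)=p+1-r+\bar\sigma\frac{\ell_I}8 .
\]
The point $r-\bar\sigma\ell_I/8$ is within $\ell_I/64+\ell_I/8<\ell_I/4$ of $c_I$, so it is the equilibrium price. The two equilibrium prices differ by $|F|\ell_I/(4n)\ge\ell_I/9$. The optimal volumes of each firm outside $F$ differ by the same amount.

There are at least $n/2$ such firms. Each has the same cost and, by (a), the same orders in both instances, so it names the same final volume. By \eqref{eq_dist} and the triangle inequality,
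\[
\sqrt{\frac n2}\cdot\frac{\ell_I}9\le2\sqrt{24n\delta},
\]
which gives $\ell_I<125\sqrt\delta$. But $\ell_I=(32m)^{1-L}\ge\delta^{1/4}\ge1000\sqrt\delta$. This contradiction shows that, for $n\ge2^{14}$,
\begin{equation}\label{eq_lowdet}
\Ndet(n,\delta)>LT\ge\Bigl\lfloor\frac n8\Bigr\rfloor\frac{\ln(1/\delta)}{4\ln\bigl(32(\lceil\log_2n\rceil+35)\bigr)} .
\end{equation}

For $2\le n<2^{14}$, the bound \eqref{eq_lowrand} is already of order $n+n\ln(1/\delta)/\ln\ln(n+2)$. Together with Theorem~\ref{th_upper}, the bounds \eqref{eq_lowrand} and \eqref{eq_lowdet} give the main result.

\begin{Theo}\label{th_main}
Consider problem \eqref{eq_main} with increasing strongly convex costs and a public bound $P\ge p_{max}$. Let the firms set their own prices and observe only their own orders, and let the Center choose any shares satisfying \eqref{eq_center}. For all $n\ge2$ and $\delta=\varepsilon/(CP)\le10^{-12}$, the optimal worst-case numbers of rounds needed to achieve \eqref{eq_goal} are
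\[
\Ndet(n,\delta)=\Theta\Bigl(n+\frac{n\ln(1/\delta)}{\ln\ln(n+2)}\Bigr),\qquad
\Nrand(n,\delta)=\Theta\Bigl(n+\frac{n\ln(1/\delta)}{\ln n}\Bigr),
\]
with absolute implied constants. The upper bounds hold for all $\delta\le1$. The lower bounds hold even if the firms know that ties go to the smallest index, and that all costs are $\mu$-strongly convex with $3\mu$-Lipschitz derivatives, where $\mu=nP/(6C)$.
\end{Theo}

In a large market where each firm sees only its own orders, one more correct digit of the production plan thus costs on the order of $n/\ln\ln n$ rounds. If the firms may toss coins, it costs on the order of $n/\ln n$ rounds.

\end{document}
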